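\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\DG}{\mathcal{D}_{\mathcal{G}}}
\newcommand{\Db}{\bar{\mathcal{D}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\gen}{\mathrm{gen}}

\title{The Cost of Sampled Invariance: Optimal Information-Theoretic Generalization Bounds for Data Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation turns $m$ examples and $n$ random transformations into $mn$ dependent training points. Bouyahia, LeBlanc and Marchand bound the resulting generalization gap by a distribution shift, a data term of order $\sqrt{I/m}$ and an augmentation term of order $\sqrt{I/n}$, where $I$ is the information retained by the learner. The last term does not improve with more data. Using only one of their two sub-Gaussian assumptions, we replace it by $\sqrt{2\Lambda/n}+O((I+\sqrt I)/\sqrt{mn})$, where $\Lambda$ measures the non-invariance of the data and does not depend on the learner. For uniform augmentation, we also reduce the data term to the information retained about orbits. The remaining information about the examples and the information about the transformations then enter through their product rather than their sum. Matching lower bounds determine the worst-case gap for bounded losses up to universal constants, for both uniform and general augmentation. We also identify the exact leading term of the best bound through a variational formula. The main tool is a decoupling inequality for a random entry of the augmented dataset.
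\end{abstract}

\section{Introduction}

The label of an image, a point cloud or a graph is often unchanged by a known family of transformations. Data augmentation exploits this by training on transformed copies of the examples. The family is usually too large to enumerate, so one samples $n$ transformations $E=(G_1,\dots,G_n)$ and applies them to the $m$ examples $S=(Z_1,\dots,Z_m)$. The learned model $W$ can then overfit both $S$ and $E$.

Bouyahia, LeBlanc and Marchand \cite{blm} analyzed this setting with mutual information. Their main theorem bounds the expected generalization gap by three terms. The first measures the shift between the original and augmented distributions. The second charges information about $S$ at rate $1/\sqrt m$, and the third charges information about $E$ at rate $1/\sqrt n$. Since $n$ is typically small (it is $10$ in their experiments), the third term can remain large however many examples are available. The second term has the same rate as without augmentation. This paper determines which of these costs are real.

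\textbf{Contributions.} Our main result, Theorem~\ref{th:main}, improves both information terms under weaker assumptions. For an $R$-sub-Gaussian loss and $I=I(S,E;W)$, it bounds the cost of sampling the transformations by
\[
R\left(\sqrt{\frac{2\Lambda}{n}}+\frac{11I+5\sqrt I}{\sqrt{mn}}\right),
\]
where the invariance defect $\Lambda$ is zero for invariant data. If the data are invariant, the transformations are uniform and the loss lies in $[0,1]$, the whole gap is at most
\begin{equation}\label{eq:intro}
\sqrt{\frac{I(O;W)}{2m}}+\frac{\sqrt{I(S;W)\,I(E;W)}+\sqrt{I(S,E;W)}}{\sqrt{mn}},
\end{equation}
where $O$ lists the orbits of the examples. For a simple empirical risk minimizer, the true gap and \eqref{eq:intro} are both of order $1/\sqrt{mn}$, while the sharper bound of \cite{blm} is at least of order $1/\sqrt m+1/\sqrt n$.

We then show that these rates are optimal. Theorem~\ref{th:minimax} gives the worst-case gap for bounded losses, up to universal constants, for all $m$ and $n$. Theorem~\ref{th:profile} gives the leading term with its exact constant. One of our constructions also shows that the finite-group bound in \cite[Corollary 5.2]{blm} does not hold as stated, and Corollary~\ref{cor:total} provides a replacement.

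\section{Related work}

\textbf{Theory of data augmentation.} Chen, Dobriban and Lee \cite{chen} explain augmentation as variance reduction by orbit averaging. Lyle et al.\ \cite{lyle} show that, for invariant data, the ordinary PAC-Bayes bound remains valid for the augmented risk. Beck and Ochs \cite{beck} give PAC-Bayes bounds for symmetric models with non-invariant data. Tahmasebi, Weber and Jegelka \cite{twj} study $n$ shared uniform transformations for projection estimators. They obtain the squared error $r_{\rm inv}/m+r/(mn)$, where $r$ and $r_{\rm inv}$ are the dimensions of the model and of its invariant part. Bound \eqref{eq:intro} has a similar structure, but concerns the generalization gap of an arbitrary algorithm. In that generality the additional product term is unavoidable.

\textbf{Information-theoretic bounds.} Mutual information bounds originate with \cite{russo,xu}, and were localized to single examples in \cite{bu} and to subsets in \cite{negrea}. The closest work to ours is \cite{blm}, from which we take the setting and the initial three-part decomposition of the gap.

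\textbf{Origins of the tools.} The augmented risk is a two-sample U-statistic, and we use Hoeffding's decomposition \cite{hoeffding}. For bounded degenerate kernels, the scale $1/\sqrt{mn}$ is familiar from the exponential inequalities of \cite{arcones,glz}. Combined directly with a change of measure, such inequalities see only the total information $I(S,E;W)$. Our argument keeps $I(S;W)$ and $I(E;W)$ separate and allows unbounded losses. It uses averaged predictive distributions, as in the proof of Sanov's theorem in \cite{dupuis}, and the chain-rule method behind correlation rounding and information-theoretic de Finetti theorems \cite{rt,bh,bgk}. The $\chi^2$ estimate in Proposition~\ref{prop:defect} is a standard soft-covering computation (see \cite{hayashi}). The selection rule in our converse is the likelihood encoder \cite{song}.

\section{Preliminaries}

\subsection{Notation}
All spaces are standard Borel, logarithms are natural, and $a\wedge b=\min\{a,b\}$. We write $\KL$ for relative entropy, $\chi^2$ for the chi-square divergence, and $H(P,Q)=(\int(\sqrt{dP}-\sqrt{dQ})^2)^{1/2}$ for the Hellinger distance. The quantity $I^z(X;Y)$ is the mutual information under the conditional law given $Z=z$, so that $\Ex\, I^Z(X;Y)=I(X;Y|Z)$. A variable $X$ is $R$-sub-Gaussian if $\Ex e^{\lambda(X-\Ex X)}\le e^{\lambda^2R^2/2}$ for all real $\lambda$.

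\subsection{Information inequalities}
We use the chain rule, data processing, joint convexity of $\KL$, and the following standard facts \cite{pw}:
\[
H(P,Q)^2\le 2\wedge\KL(P\|Q),\qquad \|P-Q\|_1^2\le 2\KL(P\|Q),\qquad \KL(P\|Q)\le\log(1+\chi^2(P\|Q)).
\]
For every $Q$ we have $I(X;Y)\le\Ex\,\KL(P_{Y|X}\|Q)$. If $X_1,\dots,X_k$ are independent, then $\sum_iI(X_i;Y)\le I(X_1,\dots,X_k;Y)$. We call this property, and its conditional version, superadditivity.

\section{Problem setup}

\subsection{Generalization gap for data augmentation}
A group $\G$ acts measurably on the example space $\mathcal Z$. For laws $\nu$ on $\G$ and $\mu$ on $\mathcal Z$, let $\nu\circ\mu$ be the law of $GZ$ for independent $G\sim\nu$ and $Z\sim\mu$. A \emph{problem} consists of this action, a data law $\D$, an augmentation law $\DG$ and a measurable loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R$. The augmented law is $\Db\eqdef\DG\circ\D$. We call $\D$ invariant if its image $g_*\D$ equals $\D$ for every $g$.

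An algorithm receives independent samples $S\sim\D^m$ and $E\sim\DG^n$ and outputs $W\sim P_{W|S,E}$. Put
\[
L_\mu(w)\eqdef\int\ell(w,z)\,\mu(dz),\qquad
L_{E\circ S}(w)\eqdef\frac1{mn}\sum_{i,j}\ell(w,G_jZ_i),\qquad
\gen\eqdef\Ex[L_\D(W)-L_{E\circ S}(W)].
\]
Throughout the paper,
\[
\kappa\eqdef\KL(\D\|\Db),\qquad \alpha\eqdef\frac{I(S;W)}m,\qquad \beta\eqdef\frac{I(E;W)}n,\qquad \gamma\eqdef\frac{I(S,E;W)}{mn}.
\]
We also use auxiliary variables $\tilde Z\sim\D$, $\tilde G\sim\DG$, and uniform indices $U\in[m]$, $V\in[n]$. They are independent of one another and of $(S,E,W)$.

\subsection{The known bound}
\begin{assumption}\label{as:1}
For each $w$, the loss $\ell(w,\tilde G\tilde Z)$ is $R$-sub-Gaussian.
\end{assumption}
\begin{assumption}\label{as:2}
For each $w$ and $z$, the loss $\ell(w,\tilde Gz)$ is $R$-sub-Gaussian.
\end{assumption}
Both hold in the \emph{bounded case}, by which we mean $0\le\ell\le2R$.

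\begin{theorem}[{\cite[Theorem 5.2]{blm}}]\label{th:blm}
Under Assumptions~\ref{as:1} and~\ref{as:2},
\[
|\gen|\le R\Big(\sqrt{2\kappa}+\frac1m\sum_i\sqrt{2I(Z_i;W)}+A_0\Big),\qquad
A_0\eqdef\frac1{mn}\sum_{i,j}\Ex\sqrt{2I^{Z_i}(G_j;W)}.
\]
\end{theorem}
We have omitted the subscripts with which \cite{blm} records the loss. This bound is at least as strong as the dataset-level bound \cite[Theorem 5.1]{blm}, so it is our point of comparison.

\section{Information-theoretic generalization bounds for data augmentation}

We begin with an elementary bound in which the factor $mn$ already appears. We then state the main theorem and its variational form.

\subsection{A bound via individual augmented views}

\begin{theorem}\label{th:view}
Under Assumption~\ref{as:1},
\begin{align}
|\gen|&\le R\sqrt{2\kappa}+\frac R{mn}\sum_{i,j}\sqrt{2I(G_jZ_i;W)}\label{eq:view1}\\
&\le R\sqrt{2\kappa}+R\sqrt{2\left(\frac{I(S;W)}m+\frac{I(E;W|S)}{mn}+\min\Big\{\frac{I(E;W)}n,\,I(\tilde G;\tilde G\tilde Z)\Big\}\right)}.\label{eq:view2}
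\end{align}
\end{theorem}
Appendix~\ref{pf:view} contains the proof.

\textbf{Remark 1.} Inequality \eqref{eq:view1} is the argument of \cite{bu} applied to each view. The gain lies in \eqref{eq:view2}. For invariant data, both $\kappa$ and the minimum vanish, so information about the transformations is divided by $mn$ instead of $n$.

\subsection{The augmentation cost is of second order}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:1},
\[
|\gen|\le R\Big(\underbrace{\sqrt{2\kappa}}_{\text{shift}}+\underbrace{\frac1m\sum_i\sqrt{2I(\tilde GZ_i;W)}}_{\text{freshly transformed example}}+\;A\Big),
\]
where $A=\infty$ if $\gamma=\infty$, and otherwise
\[
A\eqdef\underbrace{\sqrt{2I(G_V\tilde Z;W)}}_{\text{non-invariance}}+\underbrace{12\sqrt{\frac{I(S;W)\,I(E;W)}{mn}}}_{\text{product term}}+\underbrace{5\big(1+\sqrt{\alpha+\beta}\big)\sqrt{\frac{I(S,E;W)}{mn}}}_{\text{decoupling error}}.
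\]
In the bounded case, the last two terms of $A$ may be replaced by $2\sqrt{(\alpha\wedge2)(\beta\wedge2)}+2\sqrt\gamma$. If Assumption~\ref{as:2} holds, $A$ may be replaced by $A\wedge A_0$.
\end{theorem}
Appendix~\ref{pf:main} contains the proof.

\textbf{Remark 2 (Comparison with Theorem~\ref{th:blm}).} By data processing, $I(\tilde GZ_i;W)\le I(Z_i;W)$: the second term counts only information that survives a fresh transformation. The quantities $A$ and $A_0$ bound the same part of the gap, which is why their minimum can be used. In that form, the theorem is never weaker than Theorem~\ref{th:blm}. The new estimate is $A$. Its last two terms decay with $mn$, and Section~\ref{sec:defect} bounds its first term independently of the algorithm.

\textbf{Remark 3 (Subsamples).} The gap is the average of the gaps on all $m'\times n'$ subarrays. As in \cite{negrea}, the theorem can therefore be applied to each subarray, with $W$ viewed as a randomized function of it. This is useful when $I(S,E;W)$ is infinite.

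\subsection{The exact leading term}

The proof shows that, up to the decoupling error, a learner can only bias the data law and the augmentation law separately.

\begin{definition}
The \emph{profile} of a problem is
\[
\Phi(a,b)\eqdef\sup\Big|\sum_sp_s\big(L_\D(w_s)-L_{\nu_s\circ\mu_s}(w_s)\big)\Big|.
\]
The supremum is over finite probability vectors $(p_s)$, hypotheses $w_s$ and laws $\mu_s,\nu_s$ such that $\sum_sp_s\KL(\mu_s\|\D)\le a$ and $\sum_sp_s\KL(\nu_s\|\DG)\le b$.
\end{definition}

In the \emph{$N$-fold replica} of a problem, $\G^N$ acts coordinatewise on $\mathcal Z^N$, the laws are $\D^N$ and $\DG^N$, and the hypothesis $(w,k)\in\mathcal W\times[N]$ has loss $\ell(w,z^k)$ at $(z^1,\dots,z^N)$.

\begin{theorem}\label{th:profile}
Suppose that Assumption~\ref{as:1} holds and that $\sup_w|L_\D(w)-L_{\Db}(w)|<\infty$, which is automatic if $\kappa<\infty$ or the loss is bounded.
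\begin{enumerate}
\item[(i)] Every algorithm with $\gamma<\infty$ satisfies
\[
|\gen|\le\Phi(\alpha,\beta)+5R\big(1+\sqrt{\alpha+\beta}\big)\sqrt\gamma .
\]
In the bounded case, the last term may be replaced by $2R\sqrt\gamma$.
\item[(ii)] Every replica has profile $\Phi$. For all $m,n\ge1$ and $a,b,\varepsilon>0$, some algorithm on some replica satisfies
\[
I(S;W)\le ma,\quad I(E;W)\le nb,\quad I(S,E;W)\le ma+nb,\quad |\gen|\ge\Phi(a,b)-\varepsilon.
\]
\end{enumerate}
\end{theorem}
Appendix~\ref{pf:profile} contains the proof.

\textbf{Remark 4 (Meaning of the converse).} The hypothesis $(w,k)$ has the same risk as $w$, and its array of training losses has the same law. Hence no bound that depends only on these features of individual hypotheses and on the information budgets can be smaller than $\Phi$. We do not claim that $\Phi$ is attained on the original problem. Construction~4 in Appendix~\ref{pf:minimax} shows that the order $\sqrt\gamma$ of the remainder is also necessary.

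\subsection{Applications}

\subsubsection{Sign symmetry}
Let $\G=\mathcal Z=\{\pm1\}$ with uniform laws, let $m,n$ be odd, and let $\ell((w_1,w_2),z)=(1-w_1w_2z)/2$ for $w_1,w_2\in\{\pm1\}$. The output $W=(\operatorname{sign}\sum_iZ_i,\operatorname{sign}\sum_jG_j)$ minimizes $L_{E\circ S}$. Let $c_k\asymp k^{-1/2}$ be the expected absolute value of an average of $k$ random signs. Then $\gen=c_mc_n/2\asymp1/\sqrt{mn}$.

Since $\Ex[Z_iW_1]=c_m$ and $\Ex[G_jW_2|Z_i]=c_n$, Pinsker's inequality shows that the bound of Theorem~\ref{th:blm}, with $R=1/2$, is at least $(c_m+c_n)/2$. In Theorem~\ref{th:main}, $\kappa=0$, each of $\tilde GZ_i$ and $G_V\tilde Z$ is independent of $W$, and $I(S;W)=I(E;W)=\log2$. The bounded case gives
\[
|\gen|\le\frac{\log2+\sqrt{2\log2}}{\sqrt{mn}}<\frac2{\sqrt{mn}}.
\]

\subsubsection{Gaussian mean estimation}
In the example of \cite[Corollary 5.1]{blm}, the data and the additive augmentations are Gaussian with covariances $s^2I_d$ and $t^2I_d$, and the loss is a clipped squared error. The output is the augmented mean plus independent Gaussian noise of covariance $\sigma^2I_d$. Put $v=s^2/m+t^2/n$. Then $\operatorname{Cov}(Z_i+G_j,W)=vI_d$, and \eqref{eq:view1} reads
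\[
|\gen|\le R\sqrt{2\kappa}+R\sqrt{-d\log\Big(1-\frac{v^2}{(s^2+t^2)(v+\sigma^2)}\Big)}.
\]
Take $\sigma=0$, $n\ge2$ and $m\to\infty$. The fraction tends to $t^2/(n(s^2+t^2))$, so the information term is small for mild augmentation. The information terms of \cite{blm} tend to $R\sqrt{-d\log(1-1/n)}$ for every $t>0$.

\section{Bounding generalization terms via the invariance defect}\label{sec:defect}

\subsection{General augmentation laws}
Define the \emph{invariance defect} by $\Lambda\eqdef\Ex\,\chi^2(\tilde G_*\D\,\|\,\Db)$. It vanishes for invariant data.

\begin{proposition}\label{prop:defect}
Every algorithm satisfies
\[
I(G_V\tilde Z;W)\le\min\big\{\beta,\ I(\tilde G;\tilde G\tilde Z),\ \log(1+\Lambda/n)\big\}.
\]
If $\DG$ is supported on $q$ elements, then $\Lambda\le q-1$. Suppose that $\D$ and $\Db$ have densities $p$ and $\bar p\ge c>0$ with respect to a $\sigma$-finite invariant measure, and that $p$ is $L_p$-Lipschitz along orbits for a metric $d_{\mathcal Z}$. Then
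\[
\Lambda\le(L_p\Delta_2/c)^2,\qquad \Delta_2^2\eqdef\sup_z\Ex\,d_{\mathcal Z}(z,\tilde G^{-1}z)^2.
\]
\end{proposition}

The quantity $\Delta_2$ is a quadratic version of the group diameter of \cite{blm}. Their diameter bounds on the augmentation term require the algorithm to be Lipschitz in total variation. No condition on the algorithm is needed here.

\begin{corollary}\label{cor:total}
Under Assumption~\ref{as:1}, if $I(S,E;W)\le I$, then
\[
|\gen|\le R\left(\sqrt{2\kappa}+\sqrt{\frac{2I}m}+\sqrt{\frac{2(I\wedge\Lambda)}n}+\frac{11I+5\sqrt I}{\sqrt{mn}}\right).
\]
For a finite hypothesis space one may take $I=\log|\mathcal W|$.
\end{corollary}

\subsection{Uniform augmentation}
A \emph{Haar problem} is one in which $\G$ is compact and metrizable, acts continuously on a Polish space, and $\DG$ is the Haar probability measure. Let $O=(O_1,\dots,O_m)$ be the orbits of the examples, each identified with the uniform measure on it.

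\begin{corollary}\label{cor:haar}
For a Haar problem satisfying Assumption~\ref{as:1} and an algorithm with $\gamma<\infty$,
\[
|\gen|\le R\left(2\sqrt{2\kappa}+\sqrt{\frac{2I(O;W)}m}+12\sqrt{\alpha\beta}+5\big(1+\sqrt{\alpha+\beta}\big)\sqrt\gamma\right).
\]
In the bounded case, the last two terms may be replaced by $2\sqrt{(\alpha\wedge2)(\beta\wedge2)}+2\sqrt\gamma$.
\end{corollary}

Thus the first-order augmentation cost is absorbed by the shift, even when the data are not invariant. Taking $\kappa=0$ and $R=1/2$ in the bounded case gives \eqref{eq:intro}. The results of this section are proved in Appendix~\ref{pf:defect}.

\section{Matching lower bounds}

Fix $m,n\ge1$ and positive budgets $\kappa_0,B_S,B_E,B$ with $B\ge B_S+B_E$. This condition reflects the inequality $I(S;W)+I(E;W)\le I(S,E;W)$. A problem and an algorithm form an \emph{admissible pair} if $0\le\ell\le1$ and
\[
\kappa\le\kappa_0,\qquad I(S;W)\le B_S,\qquad I(E;W)\le B_E,\qquad I(S,E;W)\le B.
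\]

\begin{theorem}\label{th:minimax}
\begin{enumerate}
\item[(i)] Let $0<B_O\le B_S$. The supremum of $|\gen|$ over admissible pairs with a Haar problem and $I(O;W)\le B_O$ lies in $[\psi_1/8,\,2\psi_1]$, where
\[
\psi_1\eqdef1\wedge\left(\sqrt{\kappa_0}+\sqrt{\frac{B_O}m}+\sqrt{\Big(1\wedge\frac{B_S}m\Big)\Big(1\wedge\frac{B_E}n\Big)}+\sqrt{\frac B{mn}}\right).
\]
\item[(ii)] Let $B_E\ge1$ and $\Lambda_0\ge1$. The supremum of $|\gen|$ over admissible pairs with $\Lambda\le\Lambda_0$ lies in $[\psi_2/28,\,3\psi_2]$, where
\[
\psi_2\eqdef1\wedge\left(\sqrt{\kappa_0}+\sqrt{\frac{B_S}m}+\sqrt{\frac{B_E\wedge\Lambda_0}n}+\sqrt{\frac B{mn}}\right).
\]
\end{enumerate}
The lower bounds already hold for finite groups acting on finite sets.
\end{theorem}
Appendix~\ref{pf:minimax} contains the proof.

\textbf{Remark 5 (Small shift does not imply near invariance).} The term of order $1/\sqrt n$ in $\psi_2$ persists however small $\kappa_0$ is. For non-uniform augmentation, the average of the laws $g_*\D$ can be close to $\D$ while each of them is far from it.

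\textbf{Remark 6 (Group cardinality).} Corollary 5.2 of \cite{blm} states the bound $R(\sqrt{2\kappa}+\sqrt{2\log|\mathcal W|/m}+\sqrt{2\log|\G|/n})$. Its derivation bounds the entropy of $E$ by $\log|\G|$, whereas that entropy can be $n\log|\G|$. The statement itself fails. In Construction~5 of Appendix~\ref{pf:minimax}, take $k=n$, $T=\lceil\sqrt n\rceil+2$ and $m=n^2$. Then $R=1/2$, $|\mathcal W|=2^n$, $|\G|=T(2n)^T$ and $\kappa\le2\log(2n+1)/\sqrt n$. The stated bound tends to zero, but $\gen\ge1/4$. Theorem~\ref{th:blm} is not affected.

\section{Conclusion}

Sampling the transformations has a cost of order $1/\sqrt n$ only to the extent that the data are not invariant. The rest of the cost decays with $mn$. Under uniform augmentation, only information about orbits is charged at the unaugmented rate. For bounded losses these conclusions are optimal in the worst case, and the shift term cannot be removed. Our results concern the expected gap, and we have not optimized the constants for unbounded losses. It would be useful to determine how the coefficient of the product term depends on the group, for instance for high-dimensional rotations.

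\appendix

\section{Technical Lemmas}

\begin{lemma}[Change of measure]\label{lem:dv}
Let $f$ be centered and $R$-sub-Gaussian under $Q$, and let $K=\KL(P\|Q)<\infty$. Then
\[
|\Ex_Pf|\le R\sqrt{2K},\qquad \|f\|_{L^2(P)}\le R(1+\sqrt{2K}).
\]
\end{lemma}
\begin{proof}
We may assume $R>0$. Both bounds are standard consequences of the Donsker--Varadhan inequality $\Ex_Ph\le K+\log\Ex_Qe^h$. If $\xi$ is an independent standard normal variable and $0\le s<1$, then
\[
\Ex_Qe^{sf^2/(2R^2)}=\Ex_\xi\Ex_Qe^{\sqrt s\,\xi f/R}\le\Ex e^{s\xi^2/2}=(1-s)^{-1/2}.
\]
Hence $x=\Ex_Pf^2/R^2$ is finite and $sx+\log(1-s)\le2K$. If $x>1$, take $s=1-1/x$ and use $\log x\le2(\sqrt x-1)$ to get $2K\ge x-1-\log x\ge(\sqrt x-1)^2$. This proves the second bound. For the first, optimize $\lambda\Ex_Pf\le K+\lambda^2R^2/2$ over $\lambda\in\mathbb R$.
\end{proof}

\begin{lemma}[Information in one entry]\label{lem:entry}
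We have
\[
\frac1{mn}\sum_{i,j}I(Z_i;W|G_j)\le\alpha+\frac{I(E;W|S)}{mn},\qquad \frac1{mn}\sum_{i,j}I(Z_i,G_j;W)\le\alpha+\beta+\gamma.
\]
\end{lemma}
\begin{proof}
Superadditivity and the chain rule give
\[
\sum_iI(Z_i;W|G_j)\le I(S;W|G_j)\le I(S,G_j;W)=I(S;W)+I(G_j;W|S).
\]
Sum over $j$ and use $\sum_jI(G_j;W|S)\le I(E;W|S)$. For the second bound, add $\frac1n\sum_jI(G_j;W)\le\beta$.
\end{proof}

\begin{lemma}[Resampling]\label{lem:resample}
Let $X=(X_1,\dots,X_k)$, $Y$ and $W$ have any joint law, and let $J$ be an independent uniform index. Given $(X,Y,W)$, let $X'$ have law $\frac1k\sum_iP_{X_i|W,X_{<i}}$. Then
\[
\KL(P_{W,Y,X_J}\|P_{W,Y,X'})\le I(X;Y|W)/k.
\]
\end{lemma}
\begin{proof}
Given $(X,Y,W)$, draw $X_i'$ from $P_{X_i|W,X_{<i}}$. By data processing,
\[
\KL(P_{W,Y,X_i}\|P_{W,Y,X_i'})\le\KL(P_{W,Y,X_{<i},X_i}\|P_{W,Y,X_{<i},X_i'})=I(X_i;Y|W,X_{<i}).
\]
Average over $i$. Apply joint convexity on the left and the chain rule on the right.
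\end{proof}

Now define the random measures
\begin{equation}\label{eq:munu}
\mu\eqdef\frac1m\sum_iP_{Z_i|W,Z_{<i}},\qquad \nu\eqdef\frac1n\sum_jP_{G_j|W,G_{<j}}.
\end{equation}
Given $(S,E,W,U,V)$, draw $Z'\sim\mu$ and $G'\sim\nu$ independently. Let $P_0,P_1,P_2$ be the laws of
\[
(W,Z_U,G_V),\qquad(W,Z',G_V),\qquad(W,Z',G'),
\]
respectively, and let $P_*=P_W\otimes\D\otimes\DG$. The next lemma is the central step.

\begin{lemma}[Decoupling]\label{lem:decouple}
We have $\Ex\,\KL(\mu\|\D)\le\alpha$, $\Ex\,\KL(\nu\|\DG)\le\beta$, and
\[
\KL(P_0\|P_1)+\KL(P_1\|P_2)\le\gamma.
\]
Moreover, $\KL(P_0\|P_*)\le\alpha+\beta+\gamma$ and $\KL(P_2\|P_*)\le\alpha+\beta$.
\end{lemma}
\begin{proof}
By convexity and the independence of the examples,
\[
\Ex\,\KL(\mu\|\D)\le\frac1m\sum_iI(Z_i;W,Z_{<i})=\frac1m\sum_iI(Z_i;W|Z_{<i})=\alpha.
\]
The same argument applies to $\nu$.

Apply Lemma~\ref{lem:resample} with $X=S$ and $Y=G_V$. Using convexity, superadditivity and the independence of $S$ and $E$, we get
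\[
m\KL(P_0\|P_1)\le I(S;G_V|W)\le I(W,S;G_V)\le\frac1n\sum_jI(W,S;G_j)\le\frac{I(W,S;E)}n=\frac{I(E;W|S)}n.
\]
Apply it again with $X=E$ and $Y=Z'$. This is allowed because $V$ is independent of $(E,Z',W)$, and $G'$ has law $\nu$ given these variables. Thus
\[
n\KL(P_1\|P_2)\le I(E;Z'|W)\le I(S,E,W;Z')\le\Ex\,\KL(\mu\|\D)\le\frac{I(S;W)}m.
\]
The two divergences therefore sum to at most $(I(E;W|S)+I(S;W))/(mn)=\gamma$.

Finally, convexity gives $\KL(P_0\|P_*)\le\frac1{mn}\sum_{i,j}I(Z_i,G_j;W)$, so Lemma~\ref{lem:entry} applies. Data processing gives $\KL(P_2\|P_*)\le\Ex\,\KL(\mu\otimes\nu\|\D\otimes\DG)\le\alpha+\beta$.
\end{proof}

From here on, put $f(w,z,g)\eqdef\ell(w,gz)-L_{\Db}(w)$. Under Assumption~\ref{as:1}, $f(w,\cdot,\cdot)$ is centered and $R$-sub-Gaussian under $\D\otimes\DG$ for each $w$. Hence so is $f$ under $P_*$. For signed measures $\rho,\tau$, write $f_w(\rho,\tau)=\iint f(w,z,g)\,\rho(dz)\,\tau(dg)$.

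\begin{lemma}[Decoupling error]\label{lem:error}
Under Assumption~\ref{as:1}, if $\gamma<\infty$, then
\[
|\Ex_{P_0}f-\Ex f_W(\mu,\nu)|\le5R(1+\sqrt{\alpha+\beta})\sqrt\gamma.
\]
In the bounded case, the right side may be replaced by $2R\sqrt\gamma$.
\end{lemma}
\begin{proof}
Note that $\Ex f_W(\mu,\nu)=\Ex_{P_2}f$. By Lemma~\ref{lem:decouple} and the triangle inequality, $h=H(P_0,P_2)$ is at most $\sqrt{2\gamma}$. It is also at most $\sqrt2$. Factor the difference of the two densities as a difference of squares and apply Cauchy--Schwarz. With Lemmas~\ref{lem:dv} and~\ref{lem:decouple}, this gives
\begin{align*}
|\Ex_{P_0}f-\Ex_{P_2}f|&\le h\big(\|f\|_{L^2(P_0)}+\|f\|_{L^2(P_2)}\big)\\
&\le Rh\big(2+2\sqrt{2(\alpha+\beta)}\big)+Rh\sqrt{2\gamma}\\
&\le R\sqrt\gamma\,\big(2\sqrt2+4\sqrt{\alpha+\beta}+2\big).
\end{align*}
The last step uses $h\le\sqrt{2\gamma}$ in the first summand and $h\le\sqrt2$ in the second. Since $2\sqrt2+2<5$, the first claim follows.

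In the bounded case we may replace $f$ by $\ell(w,gz)-R$, because $P_0$ and $P_2$ have the same $W$-marginal. Pinsker's inequality bounds the difference by $R(\sqrt{2\KL(P_0\|P_1)}+\sqrt{2\KL(P_1\|P_2)})\le2R\sqrt\gamma$.
\end{proof}

\begin{lemma}[Product estimate]\label{lem:product}
Let $\rho,\tau$ be laws with finite divergences $K_1=\KL(\rho\|\D)$ and $K_2=\KL(\tau\|\DG)$. Under Assumption~\ref{as:1}, for every $w$,
\[
|f_w(\rho-\D,\tau-\DG)|\le12R\sqrt{K_1K_2}.
\]
In the bounded case, the right side may be replaced by $2R\sqrt{(K_1\wedge2)(K_2\wedge2)}$.
\end{lemma}
\begin{proof}
Let $p=d\rho/d\D$, $q=d\tau/d\DG$, $h_1=H(\rho,\D)$ and $h_2=H(\tau,\DG)$. We have
\[
(p-1)(q-1)=(\sqrt p-1)(\sqrt q-1)\,(1+\sqrt p+\sqrt q+\sqrt{pq}).
\]
Apply Cauchy--Schwarz and the triangle inequality in $L^2(\D\otimes\DG)$. Then apply Lemma~\ref{lem:dv} to the laws with densities $1,p,q,pq$, whose divergences are $0,K_1,K_2,K_1+K_2$. We obtain
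\[
|f_w(\rho-\D,\tau-\DG)|\le Rh_1h_2\big(4+2\sqrt{2K_1}+2\sqrt{2K_2}\big).
\]
Since $h_i^2\le K_i\wedge2$, each of the three summands is at most $4R\sqrt{K_1K_2}$.

In the bounded case, replace $f$ by $\ell-R$ to get the bound $R\|\rho-\D\|_1\|\tau-\DG\|_1$. The squares of these two norms are at most $2(K_1\wedge2)$ and $2(K_2\wedge2)$.
\end{proof}

\section{Proofs}

All the upper bounds start from
\begin{equation}\label{eq:start}
\gen=\Ex[L_\D(W)-L_{\Db}(W)]-\Ex_{P_0}f,\qquad |L_\D(w)-L_{\Db}(w)|\le R\sqrt{2\kappa},
\end{equation}
where the inequality is Lemma~\ref{lem:dv}. We may assume that the bound being proved is finite. Lemma~\ref{lem:dv} then also gives the integrability of each term below.

\subsection{Proof of Theorem~\ref{th:view}}\label{pf:view}
\begin{proof}
Each view $G_jZ_i$ has law $\Db$. Lemma~\ref{lem:dv}, with $P=P_{W,G_jZ_i}$ and $Q=P_W\otimes\Db$, gives $|\Ex f(W,Z_i,G_j)|\le R\sqrt{2I(G_jZ_i;W)}$. Together with \eqref{eq:start}, this proves \eqref{eq:view1}. Next,
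\begin{align*}
I(G_jZ_i;W)&\le I(G_j,Z_i;W)=I(G_j;W)+I(Z_i;W|G_j),\\
I(G_jZ_i;W)&\le I(G_jZ_i;G_j,W)\le I(\tilde G;\tilde G\tilde Z)+I(Z_i;W|G_j).
\end{align*}
Average both lines over $i,j$, and use Lemma~\ref{lem:entry} and $\sum_jI(G_j;W)\le I(E;W)$. Concavity of the square root gives \eqref{eq:view2}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}
\begin{proof}
Write $\Ex_{P_0}f=\Theta_1+\Theta_2$, where
\[
\Theta_1=\frac1m\sum_i\Ex f(W,Z_i,\tilde G),\qquad \Theta_2=\frac1{mn}\sum_{i,j}\Ex[\ell(W,G_jZ_i)-\ell(W,\tilde GZ_i)].
\]
Since $\tilde GZ_i\sim\Db$, Lemma~\ref{lem:dv} gives $|\Theta_1|\le\frac Rm\sum_i\sqrt{2I(\tilde GZ_i;W)}$. By \eqref{eq:start}, it remains to prove $|\Theta_2|\le RA$ when $\gamma<\infty$.

Take $\mu,\nu$ from \eqref{eq:munu}. As $f_w(\D,\DG)=0$, bilinearity gives
\[
f_W(\mu,\nu)=f_W(\mu,\DG)+f_W(\D,\nu)+f_W(\mu-\D,\nu-\DG).
\]
By the tower property, the first two terms on the right have expectations $\Theta_1$ and $\Ex f(W,\tilde Z,G_V)$. Therefore
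\[
\Theta_2=\Ex f(W,\tilde Z,G_V)+\Ex f_W(\mu-\D,\nu-\DG)+\big(\Ex_{P_0}f-\Ex f_W(\mu,\nu)\big).
\]
We bound the three terms in absolute value. Since $G_V\tilde Z\sim\Db$, the first is at most $R\sqrt{2I(G_V\tilde Z;W)}$. By Lemma~\ref{lem:product}, Cauchy--Schwarz and Lemma~\ref{lem:decouple}, the second is at most
\[
12R\,\Ex\sqrt{\KL(\mu\|\D)\KL(\nu\|\DG)}\le12R\sqrt{\alpha\beta}.
\]
In the bounded case, the same steps and concavity of $x\mapsto x\wedge2$ give $2R\sqrt{(\alpha\wedge2)(\beta\wedge2)}$. Lemma~\ref{lem:error} bounds the third term. Hence $|\Theta_2|\le RA$.

Under Assumption~\ref{as:2}, we also have the estimate $|\Theta_2|\le RA_0$ of \cite{blm}. Indeed, condition on $Z_i=z$ and apply Lemma~\ref{lem:dv} to $\ell(w,gz)-\Ex\,\ell(w,\tilde Gz)$, with $P=P_{W,G_j|Z_i=z}$ and $Q=P_{W|Z_i=z}\otimes\DG$. Then average over $z$, $i$ and $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:profile}}\label{pf:profile}
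\begin{proof}
(i) With $\mu,\nu$ from \eqref{eq:munu}, the random vector
\[
\big(\KL(\mu\|\D),\ \KL(\nu\|\DG),\ L_\D(W)-L_{\nu\circ\mu}(W)\big)\in\mathbb R^3
\]
is integrable by Lemmas~\ref{lem:dv} and~\ref{lem:decouple}. In finite dimension, the mean of an integrable vector lies in the convex hull of its values. (Otherwise a separating hyperplane through the mean would contain the vector almost surely, and one concludes by induction on the dimension.) The first two means are at most $\alpha$ and $\beta$. Hence the third has absolute value at most $\Phi(\alpha,\beta)$. By \eqref{eq:start}, it differs from $\gen$ by the quantity bounded in Lemma~\ref{lem:error}.

(ii) In a replica, the risk of $(w,k)$ under $\nu\circ\mu$ depends only on the $k$th marginals of $\mu$ and $\nu$. Taking marginals does not increase divergence, so the profile of the replica is at most $\Phi$. Changing only the law of the first coordinate gives the reverse inequality. Also, $\Phi$ is finite by Lemma~\ref{lem:dv}.

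Choose a mixture $(p_s,w_s,\mu_s,\nu_s)$ whose value exceeds $\Phi(a,b)-\varepsilon$. Moving a small fraction of the weight to $(w_1,\D,\DG)$ makes both constraints strict. We may also assume that all densities $d\mu_s/d\D$ and $d\nu_s/d\DG$ are bounded above and away from zero. To see this, clip them to $[1/M,M]$ and normalize. The divergences and risks converge as $M\to\infty$ by dominated convergence.

Fix $s$. The data of the replica consist of independent copies $\omega^1,\dots,\omega^N$ of the original pair of samples. Let $h$ be the density of $\mu_s^m\otimes\nu_s^n$ with respect to $\D^m\otimes\DG^n$. Select $J=k$ with probability $h(\omega^k)/\sum_lh(\omega^l)$, and output $(w_s,J)$. The variables
\[
r_N\eqdef\frac{h(\omega^1)}{N^{-1}\sum_lh(\omega^l)}
\]
are uniformly bounded and converge almost surely to $h(\omega^1)$.

Let $X$ be one of $S$, $E$ or $(S,E)$ in the replica, and put $\varphi(x)=x\log x$. By symmetry, $J$ is uniform and $I(X;J)=\Ex\,\varphi(\Ex[r_N|X])$. The difference $\Ex[r_N|X]-\Ex[h(\omega^1)|X]$ tends to zero in $L^1$, and $\varphi$ is uniformly continuous on bounded intervals. The three informations therefore tend to $m\KL(\mu_s\|\D)$, to $n\KL(\nu_s\|\DG)$, and to their sum.

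Let $u(\omega)$ be $L_\D(w_s)$ minus the augmented empirical risk of $w_s$ on $\omega$. By symmetry and dominated convergence, the gap is
\[
\Ex[r_Nu(\omega^1)]\longrightarrow\Ex[h(\omega^1)u(\omega^1)]=L_\D(w_s)-L_{\nu_s\circ\mu_s}(w_s).
\]
Finally, draw $s$ with probabilities $(p_s)$, independently of the data, and run the corresponding rule. The gaps are averaged, and $I(X;W)\le I(X;s,J)=I(X;J|s)$. All four required inequalities hold for large $N$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:defect}}\label{pf:defect}
\begin{proof}[Proof of Proposition~\ref{prop:defect}]
Data processing, convexity and superadditivity give $I(G_V\tilde Z;W)\le I(G_V;W)\le\beta$. Given $(E,W)$, the law of $G_V\tilde Z$ is $\D_E=\frac1n\sum_j(G_j)_*\D$. Hence
\[
I(G_V\tilde Z;W)\le I(G_V\tilde Z;E)=\Ex\,\KL(\D_E\|\Db).
\]
By convexity, this is at most $\Ex\,\KL(\tilde G_*\D\|\Db)=I(\tilde G;\tilde G\tilde Z)$. If $\Lambda<\infty$, the densities $d((G_j)_*\D)/d\Db$ are i.i.d.\ with mean one at $\Db$-almost every point. Thus $\Ex\,\chi^2(\D_E\|\Db)=\Lambda/n$, and Jensen's inequality gives the bound $\log(1+\Lambda/n)$.

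If $\DG$ is supported on $q$ elements, then $d(g_*\D)/d\Db\le1/\DG(g)$ for each of them. Hence $1+\chi^2(g_*\D\|\Db)\le1/\DG(g)$, and $1+\Lambda\le q$. In the last case, $g_*\D$ has density $p(g^{-1}z)$, and
\[
\Lambda=\int\frac{\operatorname{Var}(p(\tilde G^{-1}z))}{\bar p(z)^2}\,\Db(dz)\le\frac1{c^2}\sup_z\Ex\big(p(\tilde G^{-1}z)-p(z)\big)^2\le\frac{L_p^2\Delta_2^2}{c^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:total}]
Since $I(S;W)+I(E;W)\le I$, we have $\sqrt{\alpha\beta}\le I/(2\sqrt{mn})$ and $\alpha+\beta\le I$. Also $\sum_iI(\tilde GZ_i;W)\le I$. Substitute these bounds and Proposition~\ref{prop:defect} into Theorem~\ref{th:main}, and use concavity of the square root.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:haar}]
Given $(Z_i,W)$, the variable $\tilde GZ_i$ is uniform on $O_i$. Therefore $\sum_iI(\tilde GZ_i;W)\le\sum_iI(O_i;W)\le I(O;W)$. The law $\Db$ is invariant, so $\KL(g_*\D\|\Db)=\KL(g_*\D\|g_*\Db)=\kappa$ for every $g$. Hence $I(\tilde G;\tilde G\tilde Z)=\kappa$. Now apply Theorem~\ref{th:main}, Proposition~\ref{prop:defect} and concavity of the square root.
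\end{proof}

\subsection{Proof of Theorem~\ref{th:minimax}}\label{pf:minimax}
\begin{proof}
\textbf{Upper bounds.} We have $|\gen|\le1$, and the bounded case applies with $R=1/2$. Corollary~\ref{cor:haar} and the inequality $x\wedge2\le2(x\wedge1)$ give the bound $2\psi_1$. For (ii), Theorem~\ref{th:main} and Proposition~\ref{prop:defect} give
\[
|\gen|\le\sqrt{\kappa/2}+\sqrt{\alpha/2}+\sqrt{(B_E\wedge\Lambda_0)/(2n)}+\sqrt{2\alpha}+\sqrt\gamma.
\]
Hence $|\gen|\le3\psi_2$.

\textbf{Lower bounds.} We treat the terms separately. Constructions 1--3 start from $\mathcal Z=\{\pm1\}$ and a single hypothesis with loss $(1+z)/2$. Let $\rho_\theta$ be the law on $\{\pm1\}$ with mean $\theta$, so that $\KL(\rho_\theta\|\rho_0)\le\chi^2(\rho_\theta\|\rho_0)=\theta^2$.

\emph{Construction 1 (shift).} Use uniform sign flips and $\D=\rho_\theta$, with $\theta=1\wedge\sqrt{\kappa_0}$. Then $\kappa\le\Lambda=\theta^2$, all informations vanish, and $\gen=\theta/2$.

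\emph{Construction 2 (orbits).} Use the trivial group and $\D=\rho_0$. Taking $\mu=\rho_\theta$ with $\theta=\sqrt{1\wedge a}$ shows that $\Phi(a,b)\ge\frac12\sqrt{1\wedge a}$. Apply Theorem~\ref{th:profile}(ii) with $a=B_O/m$ and $b=B_E/n$. The replicas are Haar problems with $\kappa=\Lambda=0$ and $I(O;W)=I(S;W)\le B_O$. The supremum of $|\gen|$ is thus at least $\frac12\sqrt{1\wedge(B_O/m)}$.

\emph{Construction 3 (product).} Use uniform sign flips and $\D=\rho_0$. Since $\rho_{\theta'}\circ\rho_\theta=\rho_{\theta\theta'}$, we have $\Phi(a,b)\ge\frac12\sqrt{(1\wedge a)(1\wedge b)}$. Apply Theorem~\ref{th:profile}(ii) with $a=B_S/m$ and $b=B_E/n$. The replicas are Haar problems with $\kappa=\Lambda=0$. They have a single orbit, so $I(O;W)=0$.

\emph{Construction 4 (joint information).} Let $\G=\mathcal Z=\mathbb Z_N$ with uniform laws, $\mathcal W=\{0,1\}^{\mathbb Z_N}$ and $\ell(w,z)=w_z$. Here $\kappa=\Lambda=I(O;W)=0$. Put $C=\{G_j+Z_i:i\in[m],j\in[n]\}$ and $\theta=1\wedge\sqrt{B/(mn)}$. Draw the bits of $W$ independently, with mean $(1-\theta)/2$ on $C$ and $1/2$ elsewhere. Then
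\[
\gen\ge\frac\theta2\Big(1-\frac{mn}N\Big),\qquad I(S,E;W)\le mn\theta^2\le B,
\]
where the second bound follows by comparison with the uniform law $\pi$ on $\mathcal W$.

Given $(S,E)$, the density of $W$ with respect to $\pi$ is $\prod_{z\in C}(1+\theta(-1)^{w_z})$. Form $C'$ from the same $S$ and an independent copy of $E$. Each of the $(mn)^2$ possible coincidences between the two arrays has probability $1/N$. Hence
\[
I(S;W)\le\Ex\,\chi^2(P_{W|S}\|\pi)=\Ex(1+\theta^2)^{|C\cap C'|}-1\le\frac{2^{mn}(mn)^2}N.
\]
The same bound holds for $I(E;W)$ by symmetry. The pair is admissible for large $N$, and its gap tends to $\theta/2$. Meanwhile $\Phi(\alpha,\beta)\le\sqrt{(\alpha+\beta)/2}\to0$ by Lemma~\ref{lem:dv}, which justifies the last claim of Remark~4.

These four constructions show that the supremum in (i) is at least $\frac12(1\wedge x)$ for each of the four summands $x$ in $\psi_1$. It is therefore at least $\psi_1/8$. With $B_O=B_S$, they also cover the first, second and fourth summands of $\psi_2$, since they all have $\Lambda\le1$. The third summand needs one more construction.

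\emph{Construction 5 (non-invariance with small shift).} Let $1\le k\le n$, $q=2k$ and $T\ge3$. Take $\mathcal Z=\mathbb Z_q^T$. Let $\G$ be the lamplighter group generated by translations and cyclic shifts of the coordinates, which has order $Tq^T$. Let $\DG$ be uniform on the $q$ elements
\[
g_a(z_1,\dots,z_T)=(z_T+a,\,z_1,\dots,z_{T-1}),\qquad a\in\mathbb Z_q.
\]
Then $\Lambda\le2k-1$ by Proposition~\ref{prop:defect}. Let $Q_t$ be uniform on the vectors that vanish after coordinate $t$. Since $\DG\circ Q_t=Q_{t+1}$ for $t<T$, the choice
\[
\D=\frac1{T-1}\sum_{t=1}^{T-1}Q_t\qquad\text{gives}\qquad\Db=\frac1{T-1}\sum_{t=2}^{T}Q_t.
\]
Let $F$ be the support of $Q_1$. Outside $F$ we have $\D\le\Db$. On $F$ we have $Q_1=qQ_2$, so $\D\le(1+q)\Db$. Also $\D(F)=\frac1{T-1}\sum_{t=1}^{T-1}q^{1-t}\le\frac2{T-1}$. Consequently,
\[
\kappa\le\frac{2\log(1+q)}{T-1}.
\]

Split $\mathbb Z_q$ into $k$ pairs. A hypothesis $w$ is a set containing one element of each pair, and $\ell(w,z)=\mathbf 1\{z_1\in w\}$. Under $\D$, the first coordinate is uniform and the last is zero. Thus $L_\D(w)=1/2$, and the first coordinate of $g_aZ_i$ is $a$.

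From each pair, the algorithm selects the element $a$ for which $g_a$ occurs less often in $E$, with a fixed rule for ties. Then $I(S;W)=0$ and $I(S,E;W)=I(E;W)\le k\log2$. If $Y$ is the difference of the two counts in one pair, then $\gen=\frac k{2n}\Ex|Y|$. The variable $Y$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$ and variance $1/k$. With $v=n/k\ge1$, we get $\Ex Y^2=v$ and $\Ex Y^4\le v+3v^2\le4v^2$. H\"older's inequality gives $\Ex|Y|\ge(\Ex Y^2)^{3/2}/(\Ex Y^4)^{1/2}\ge\sqrt v/2$. Therefore
\[
\gen\ge\tfrac14\sqrt{k/n}.
\]

Now put $x=\min\{B_E,\Lambda_0,n\}\ge1$ and $k=\lfloor(x+1)/2\rfloor$. Then $x/3\le k\le x$ and $2k-1\le x$. For large $T$ the pair is admissible, $\Lambda\le\Lambda_0$, and $\gen\ge\frac17\sqrt{x/n}$. So the supremum in (ii) is at least one seventh of each of the four summands of $\psi_2$, truncated at one. It is therefore at least $\psi_2/28$.
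\end{proof}

\end{document}
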